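# SYMMETRY AND ASYMMETRY OF GENERALIZED DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Clarke's generalized gradient [**5**] of a Lipschitzian function treats minimization and maximization alike, in that

$$(1.1)\qquad \partial(-f)(x)=-\partial f(x).$$

For more general functions there are two theories, one built on the epigraph and one on the hypograph. Rockafellar [**15**] gave them analytic form through the subderivatives $f^\uparrow$ and $f^\downarrow$. His principal theorem connecting the two [**15**, Theorem 3] shows that

$$(1.2)\qquad f^\uparrow(x;y)=-f^\downarrow(x;-y)\quad\text{for all }y,$$

and hence (1.1), whenever $f$ is directionally Lipschitzian at $x$. The function $|x|^{1/2}$ shows that some hypothesis is needed.

Directionally Lipschitzian functions and epi-Lipschitzian sets have been much studied since. In finite dimensions, a lower semicontinuous function has the property exactly when the domain of $f^\uparrow(x;\cdot)$ lies in no hyperplane [**15**, Proposition 2]. The compactly epi-Lipschitzian sets of Borwein and Strojwas [**4**] provide a setting for such tests in Banach spaces (see also [**2**]). Drusvyatskiy, Ioffe and Lewis [**9**] obtained gradient formulas in the stratifiable case. Concerning the failure of (1.1), Hiriart-Urruty [**12**] proposed a symmetrized gradient. Clarke, Ledyaev and Stern [**6**] used proximal methods to relate the normals of a closed set in $\mathbf R^n$ to those of the closure of its complement. As far as we know, the directionally Lipschitzian condition has remained the general criterion for (1.2), and it has not been determined how far apart the two sides can be.

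This paper weakens the criterion and, for continuous functions on Banach spaces, settles the second question.

Rockafellar's condition bounds the difference quotients of $f$ near one fixed direction. We allow the direction to vary, within a bounded set, with both the base point and the step length. In a Banach space we also require only a sequence of step lengths at each base point. If $f$ and $-f$ are "thick" in this sense, then (1.2) holds (Theorem 2). This covers continuous functions of the Zygmund class, which may be nowhere differentiable, and solutions of uniformly elliptic equations with measurable coefficients. The Zygmund modulus cannot be enlarged.

Next we show that the hyperplane test can be applied to the two subderivatives jointly. A continuous function on a Banach space is directionally Lipschitzian at $x$ exactly when its epigraph is compactly epi-Lipschitzian there and the domains of the two sides of (1.2) lie in no *common* closed hyperplane (Theorem 3).

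Finally we find all pairs of functions that occur as the two sides of (1.2) for a continuous $f$. In finite dimensions the sides are equal or have their domains in a common hyperplane. Every such pair of lower semicontinuous sublinear functions occurs, apart from two explicit degenerate types (Theorem 4). In an infinite-dimensional Banach space, every pair of lower semicontinuous sublinear functions occurs (Theorem 5). For example, $\partial f(x)$ and $-\partial(-f)(x)$ can be two different singletons. Realization theorems for Lipschitzian functions, such as [**7**], concern a situation where these two sets always agree.

**2. Subderivatives and tangent cones.** Let $E$ be a real separated locally convex space, and let $f$ be an extended-real-valued function on $E$ that is finite at $x$. Put $Z=E\times\mathbf R$, $\xi_0=(x,f(x))$ and $e=(0,1)$. When $E$ is normed, $Z$ carries the sum norm, $B(\cdot,r)$ denotes a closed ball, and $d_C$ is the distance to a set $C$.

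A vector $v$ belongs to the *tangent cone* $T_C(\xi_0)$ if for every neighborhood $V$ of $0$ there are a neighborhood $U$ of $\xi_0$ and $\lambda>0$ such that $\xi+t(v+V)$ meets $C$ whenever $\xi\in C\cap U$ and $0<t<\lambda$. In a normed space this says that $d_C(\xi+tv)=o(t)$. Here and below, $o(t)$ refers to the joint limit in the base point and $t$.

The upper subderivative is

$$f^\uparrow(x;y)=\sup_{Y\in\mathcal N(y)}\ \limsup_{\substack{(x',\alpha')\to\xi_0,\ \alpha'\ge f(x')\\ t\downarrow0}}\ \inf_{y'\in Y}\frac{f(x'+ty')-\alpha'}{t},$$

where $\mathcal N(y)$ is the family of neighborhoods of $y$, and $f^\downarrow=-(-f)^\uparrow$. We write

$$p(y)=f^\uparrow(x;y),\qquad q(y)=-f^\downarrow(x;-y),\qquad A=\operatorname{cl}\operatorname{epi}f,\qquad A'=\operatorname{cl}\operatorname{hyp}f.$$

Then $\partial f(x)=\{z\in E^*\mid z\le p\}$ and $-\partial(-f)(x)=\{z\in E^*\mid z\le q\}$. Passing to the function $x'\mapsto-f(-x')$ at $-x$ interchanges $p$ and $q$. A function is *sublinear* if its epigraph is a nonempty convex cone, and $\operatorname{dom}p=\{p<\infty\}$. A lower semicontinuous sublinear function is either *proper*, and then the supremum of its continuous linear minorants, or takes only the values $\pm\infty$.

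We use the following facts from [**15**, Theorems 2 and 3 and their proofs].

(R1) Tangent cones are unchanged by taking closures. The functions $p,q$ are lower semicontinuous and sublinear, and

$$K:=\operatorname{epi}p=T_A(\xi_0),\qquad L:=\operatorname{epi}q=-T_{A'}(\xi_0).$$

(R2) The function $f$ is directionally Lipschitzian at $x$ exactly when there is a nonempty open set $V\subset Z$ with $\xi+tV\subset\operatorname{epi}f$ for all $\xi\in\operatorname{epi}f$ near $\xi_0$ and all $t$ in some interval $(0,\lambda)$. In that case $-f$ is directionally Lipschitzian, $p=q$, and $\operatorname{dom}p$ has interior. If also $\operatorname{dom}p=E$, then $f$ is Lipschitzian around $x$ and $p$ is finite.

For a closed set $C$ in a Banach space and $\xi\in C$, let

$$\delta_C(\xi;v)=\liminf_{t\downarrow0}d_C(\xi+tv)/t.$$

The next lemma is known (cf. Treiman [**16**] and Penot [**14**]). We include the short proof.

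LEMMA 1. *One has $v\in T_C(\xi_0)$ if and only if $\delta_C(\xi;v)\to0$ as $\xi\to\xi_0$ in $C$.*

*Proof.* Necessity is immediate. For sufficiency, fix $\epsilon>0$ and order $C\times[0,\tau]$ by declaring $(\xi,t)\preceq(\xi',t')$ when

$$\|\xi'-\xi-(t'-t)v\|\le\epsilon(t'-t).$$

Along a chain, $\xi$ is a Lipschitzian function of $t$, so chains have upper bounds by completeness. Let $(\xi',t')$ be maximal above $(\xi,0)$. If $\xi$ is near $\xi_0$ and $\tau$ is small, then $\delta_C(\xi';v)<\epsilon$, and maximality forces $t'=\tau$. Hence $d_C(\xi+\tau v)\le\epsilon\tau$.

The following theorem shows that a tangent vector can fail to pass from one side of a boundary to the other only because of points where the second side is increasingly thin.

THEOREM 1. *Let $A,A'$ be closed sets covering a Banach space, and let $\xi_0\in A\cap A'$. Denote the upper porosity of $A'$ at $\xi$ by*

$$\pi(\xi)=\limsup_{r\downarrow0}\ r^{-1}\sup\{d_{A'}(\zeta)\mid\zeta\in B(\xi,r)\}.$$

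*Suppose $-v\in T_{A'}(\xi_0)$. Then $v\in T_A(\xi_0)$ if and only if $\delta_A(\xi_j;v)\to0$ for every sequence $\xi_j\to\xi_0$ in $A$ with $\pi(\xi_j)\to0$. In particular, if there is no such sequence, then $-T_{A'}(\xi_0)\subset T_A(\xi_0)$.*

*Proof.* Given $\epsilon>0$, choose an open neighborhood $U$ of $\xi_0$ and $\lambda>0$ with

$$(2.1)\qquad d_{A'}(\zeta'-tv)\le\epsilon t\quad\text{for }\zeta'\in A'\cap U,\ 0<t<\lambda.$$

Let $\xi\in A\cap U$ and $\pi(\xi)>\kappa>0$. For arbitrarily small $r$ there is $\zeta\in B(\xi,r)$ with $d_{A'}(\zeta)>\kappa r$. Put $t=\kappa r/\epsilon$. When $r$ is small, $t<\lambda$ and $\zeta+tv\in U$, so (2.1) shows that $\zeta+tv\notin A'$. This point therefore lies in $A$, and $d_A(\xi+tv)\le r$. Thus $\delta_A(\xi;v)\le\epsilon/\kappa$.

It follows that $\delta_A(\xi_j;v)\to0$ along every sequence $\xi_j\to\xi_0$ in $A$ on which $\pi$ is bounded away from $0$. Passing to subsequences and applying Lemma 1 gives the result.

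**3. Thick functions.** Given a bounded set $Y\subset E$, a neighborhood $W$ of $0$ and a number $\mu\ge0$, consider the following property of a point $(x',\alpha')$ and a step $t>0$:

$$(3.1)\qquad \text{there is }y\in Y\text{ with }\ f(x'+ty')\le\alpha'+\mu t\ \text{ for all }y'\in y+W.$$

We call $f$ *uniformly thick at $x$* if, for some $Y,W,\mu$ and $\lambda>0$, (3.1) holds for all $(x',\alpha')\in\operatorname{epi}f$ near $\xi_0$ and all $t\in(0,\lambda)$. This is a form of the corkscrew condition of Jerison and Kenig [**13**] for the epigraph. The case where $Y$ is a single point is precisely the directionally Lipschitzian condition.

We call $f$ *thick at $x$* if, for some $Y,W,\mu$, each $(x',\alpha')\in\operatorname{cl}\operatorname{epi}f$ near $\xi_0$ satisfies (3.1) along some sequence $t\downarrow0$. The sequence may depend on the point.

THEOREM 2. *Let $f$ be an extended-real-valued function on $E$ that is finite at $x$. Suppose either that $f$ is uniformly thick at $x$, or that $E$ is a Banach space and $f$ is thick at $x$. Then*

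$$f^\uparrow(x;y)\le-f^\downarrow(x;-y)\quad\text{for all }y\in E,\qquad \partial f(x)\subset-\partial(-f)(x).$$

*If $-f$ also satisfies the hypothesis, then* (1.1) *and* (1.2) *hold.*

*Proof.* It suffices to show $L\subset K$, since the last assertion then follows by interchanging $p$ and $q$. Let $Y'=Y\times\{\mu+1\}$ and $W'=W\times(-1,1)$. With $\xi=(x',\alpha')$, property (3.1) gives

$$(3.2)\qquad [\xi+t(u+W')]\cap\operatorname{hyp}f=\emptyset\quad\text{for some }u\in Y'.$$

In the Banach case, choose $\kappa,M>0$ with $B(0,\kappa)\subset W'$ and $Y'\subset B(0,M)$. Then (3.2) yields $\pi(\xi)\ge\kappa/M$ for all $\xi\in A$ near $\xi_0$, and Theorem 1 applies.

In the uniform case, let $v\in L$ and let $V$ be a neighborhood of $0$ in $Z$. Choose $\epsilon>0$ with $\epsilon Y'\subset V$. For $\xi\in\operatorname{epi}f$ near $\xi_0$ and small $t$, take $u$ from (3.2) with step $\epsilon t$, and put $\zeta=\xi+t(v+\epsilon u)$. Since $Y'$ is bounded, $\zeta\to\xi_0$ as $\xi\to\xi_0$ and $t\downarrow0$. The set

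$$\zeta+t(-v+\epsilon W')=\xi+\epsilon t(u+W')$$

misses $\operatorname{hyp}f$, although $-v$ is tangent to $\operatorname{hyp}f$. So eventually $\zeta\notin\operatorname{hyp}f$. Then $\zeta$ is a point of $\operatorname{epi}f$ in $\xi+t(v+V)$, which proves $v\in K$.

**4. Criteria for thickness.** The next result uses the freedom to choose the step lengths.

PROPOSITION 1. *Let $f$ be finite and continuous on an open neighborhood $X$ of $x$ in a Banach space. Suppose there is $\Lambda\ge1$ such that*

$$(4.1)\qquad \sup_{B(x',r)}w\le\Lambda\Big(\inf_{B(x',r)}w+r\Big)$$

*whenever $B(x',4r)\subset X$ and $w=\mathrm{const}\pm f$ is nonnegative on $B(x',4r)$. Then $f$ and $-f$ are thick at $x$.*

*Proof.* By symmetry it is enough to treat $f$, and we may assume $f$ bounded on $X$.

We begin with the classical decay of oscillation. Let $O(r)$ be the oscillation of $f$ on a ball of radius $r$ with a fixed center. Apply (4.1) to $f-\inf f$ and $\sup f-f$, with the extrema taken over the ball of radius $4r$, and add. This gives

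$$O(r)+O(4r)\le\Lambda\,(O(4r)-O(r)+2r).$$

Hence $O(r)\le\vartheta O(4r)+2r$, where $\vartheta=(\Lambda-1)/(\Lambda+1)$, and

$$(4.2)\qquad O(4^{-k}r)\le\vartheta^kO(r)+r.$$

Fix $k\ge1$ with $9\Lambda\vartheta^k\le1$.

For $x'\in X$ put $D(r)=f(x')-\inf_{B(x',r)}f+r$. There are arbitrarily small $r$ with $D(8r)\le9D(r)$. Otherwise $D(8^{-j}r_0)\le9^{-j}D(r_0)$ for some $r_0$ and all $j$, contrary to $D(r)\ge r$. For such $r$, (4.1) bounds the oscillation of $f$ on $B(x',2r)$ by $\Lambda D(8r)\le9\Lambda D(r)$.

Choose $x''\in B(x',r)$ with $f(x'')\le f(x')-D(r)+2r$. By (4.2) with center $x''$, the oscillation on $B(x'',4^{-k}r)$ is at most $D(r)+r$. So $f\le f(x')+3r$ on that ball. This is (3.1) with $t=r$, $Y=B(0,1)$, $W=B(0,4^{-k})$ and $\mu=3$.

COROLLARY. *Equations* (1.1) *and* (1.2) *hold if $f$ is continuous near $x$ and satisfies one of the following conditions there.*

(i) *$E$ is a Banach space, and $f$ is of Zygmund class: $|f(x'+y)+f(x'-y)-2f(x')|\le c\|y\|$.*

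(ii) *$E=\mathbf R^n$, and $f$ is a $W^{1,2}$ solution of $\operatorname{div}(M\nabla f)=0$ or a $W^{2,n}$ solution of $\operatorname{tr}(M\nabla^2f)=0$. Here $M(\cdot)$ is symmetric, measurable, bounded and uniformly positive definite.*

*They remain true when a Lipschitzian function is added to $f$.*

*Proof.* In case (i), let $w$ be as in (4.1) and $x_1,x_2\in B(x',r)$. Since $w(2x_2-x_1)\ge0$, we have $w(x_1)\le2w(x_2)+2cr$. In case (ii), (4.1) holds even without the term $r$, by the Harnack inequalities of Moser and of Krylov and Safonov [**10**, Theorem 8.20 and Corollary 9.25]. Adding a Lipschitzian function only changes $\mu$ in (3.1).

*Remark 1.* The modulus in (i) is optimal. Let $\omega$ be continuous, concave and increasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. The function $f(x)=\omega(|x|)$ on $\mathbf R$ has second differences at most $2\omega(|y|)$. At $0$ the tangent cone to its epigraph is a vertical ray, while $e$ is tangent to its hypograph. Thus $\partial f(0)=\mathbf R$ and $\partial(-f)(0)=\emptyset$.

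*Remark 2.* Rockafellar obtains (1.2) by identifying both sides with the lower semicontinuous hull of Clarke's derivative, which for continuous $f$ is

$$f^\circ(x;y)=\limsup_{x'\to x,\ t\downarrow0}\,[f(x'+ty)-f(x')]/t.$$

That identification does not extend to thick functions. The function $w(s)=\sum_{k\ge1}2^{-k}\cos 2^ks$ is of Zygmund class, Hölder continuous of order $1/2$, and nowhere differentiable [**11**], [**17**]. Hence $f(x_1,x_2)=w(x_2-x_1^2)$ is of Zygmund class near $0$. Motion along the level parabolas shows that $f^\uparrow(0;(\pm1,0))\le0$. Yet $f^\circ(0;y)=\infty$ for every $y\ne0$. Otherwise $f$ would have bounded variation on a segment in direction $y$, and $w$ would be differentiable somewhere.

**5. A two-sided criterion for directionally Lipschitzian behavior.** Following [**4**], the set $A$ is *compactly epi-Lipschitzian* at $\xi_0$ if there are a neighborhood $U$ of $\xi_0$, a compact set $S$ and $\lambda>0$ such that

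$$(5.1)\qquad (A\cap U)+tB(0,1)\subset A+tS\quad\text{for }0<t<\lambda.$$

In finite dimensions this always holds, with $S=B(0,1)$.

THEOREM 3. *Let $E$ be a Banach space, and let $f$ be finite and continuous near $x$. Then $f$ is directionally Lipschitzian at $x$ if and only if its epigraph is compactly epi-Lipschitzian at $\xi_0$ and no closed hyperplane includes both $\operatorname{dom}p$ and $\operatorname{dom}q$.*

The proof steers a point of the epigraph and a point of the hypograph toward each other. It is a directional variant of the transversality arguments in [**1**].

*Proof.* Necessity follows from (R2), with $S$ a single point.

For sufficiency, let $M=K+L$. This convex cone contains $e$, so the hypothesis makes $M-M$ dense in $Z$. Choose finitely many $m_i,m_i'\in M$ such that each point of $S$ is within $1/12$ of some $m_i-m_i'$. Put $v=\sum_i m_i'$. Then $v+m_i-m_i'\in M$, so we can write

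$$v+m_i-m_i'=k_i+l_i,\qquad k_i\in K,\quad l_i\in L.$$

There is a constant $c$ with the following property. If $\xi\in A$ and $\zeta\in A'$ are near $\xi_0$, $t$ is small and $\|u\|\le1$, then there are $\xi'\in A\cap B(\xi,ct)$ and $\zeta'\in A'\cap B(\zeta,ct)$ with

$$(5.2)\qquad \|(\zeta'-\xi')-(\zeta-\xi)+t(v+u)\|\le t/4.$$

Indeed, (5.1) gives $s\in S$ with $\xi+t(u-s)\in A$. Take $i$ with $\|s-m_i+m_i'\|\le1/12$. By tangency there are $\xi'\in A$ within $t/12$ of $\xi+t(u-s+k_i)$, and $\zeta'\in A'$ within $t/12$ of $\zeta-tl_i$. These satisfy (5.2). The neighborhood and the range of $t$ are uniform, because $S$ is bounded and only finitely many tangent vectors are used.

We claim that $\xi_1+\tau(v+u_0)\in A$ for all $\xi_1\in A$ near $\xi_0$, all small $\tau>0$ and all $\|u_0\|\le1/2$. By (R2), this will finish the proof.

If the claim fails at such a point, then for some small $\epsilon>0$ we have

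$$\zeta_1:=\xi_1+\tau(v+u_0)+\epsilon e\in A'.$$

Put $t_j=2^{-j}\tau$. We construct $\xi_j\in A$ and $\zeta_j\in A'$ so that

$$r_j:=\zeta_j-\xi_j-\epsilon e-2t_j(v+u_0)\quad\text{satisfies}\quad\|r_j\|\le t_j/2.$$

Initially $r_1=0$. Given $\xi_j$ and $\zeta_j$, apply (5.2) with $t=t_j$ and $u=u_0+r_j/t_j$. The vector estimated in (5.2) is then exactly $r_{j+1}$, so $\|r_{j+1}\|\le t_{j+1}/2$.

Each sequence travels a total distance at most $c\tau$. It therefore stays in the required neighborhood and converges. The limits are a point $\xi_\infty\in A$ and the point $\xi_\infty+\epsilon e\in A'$. This is impossible, since by continuity $A$ and $A'$ agree with the epigraph and hypograph near $\xi_0$.

*Remark 3.* Lower semicontinuity would not suffice. The indicator of $\{0\}$ in $\mathbf R$ has $q\equiv-\infty$ at $0$, but it is not directionally Lipschitzian there.

**6. Folded graphs.** From now on $E$ is a nonzero Banach space and the base point is $\xi_0=0$. A pair $(p,q)$ is called *attainable* if there is a continuous $f:E\to\mathbf R$ with $f(0)=0$ and

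$$f^\uparrow(0;y)=p(y),\qquad -f^\downarrow(0;-y)=q(y)\qquad\text{for all }y.$$

It suffices to construct $f$ near $0$, since one can then multiply by a continuous cutoff.

Our examples have a narrow valley that determines $p$ and a narrow ridge that determines $q$. The construction starts from these data:

- continuous functions $g,h$ and a Lipschitzian function $\eta$ on $E$, all vanishing at $0$;
- functions $a,b$, Lipschitzian near $0\in Z$, such that $a(x,\alpha)$ has the sign of $\alpha-g(x)$ and $b(x,\alpha)$ has the sign of $h(x)-\alpha$.

Write $a_\pm=\max\{\pm a,0\}$, and define

$$\phi(x,\alpha)=\int_{g(x)}^{\alpha}a_+(x,\gamma)\,d\gamma,\qquad \psi(x,\alpha)=\int_{\alpha}^{h(x)}b_+(x,\gamma)\,d\gamma,$$

$$\theta(x,\alpha)=\int_0^\alpha(a_-b_--a_+b_+)(x,\gamma)\,d\gamma,\qquad s(x,\alpha)=\eta(x)-\theta(x,\alpha).$$

The functions $\phi$ and $\psi$ are nonnegative, and are positive exactly where $a>0$ and $b>0$, respectively.

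Call a function *flat* if its Lipschitz constant on $B(0,r)$ tends to $0$ with $r$. Then $\phi,\psi,\theta$ are flat, because their integrands are Lipschitzian and vanish at $0$, and the intervals of integration shrink to $0$.

PROPOSITION 2. *Near $0$, the sets*

$$(6.1)\qquad\begin{aligned}A&=\{s\le-\psi\}\cup\{a\ge0,\ 0\le s\le\phi\},\\ A'&=\{s\ge\phi\}\cup\{b\ge0,\ -\psi\le s\le0\}\end{aligned}$$

*are the epigraph and hypograph of a continuous function $f$ with $f(0)=0$.*

*Proof.* Work in a neighborhood $X\times[-r,r]$ on which $|a|,|b|<1$ and $|g|,|h|<r$. There the two sets are relatively closed and cover everything. Inspection of (6.1) shows that $(x,\alpha)\in A\cap A'$ exactly in the following cases:

(i) $\alpha\le h(x)$ and $\eta(x)=(\theta-\psi)(x,\alpha)$;

(ii) $\alpha$ lies between $h(x)$ and $g(x)$, and $\eta(x)=\theta(x,\alpha)$;

(iii) $\alpha\ge g(x)$ and $\eta(x)=(\theta+\phi)(x,\alpha)$.

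Fix $x$. Let $\alpha$ travel at unit speed from $-r$ to $h(x)$, then to $g(x)$, and then to $r$. Along these three legs, follow the right sides of (i), (ii) and (iii) in turn. The values agree at the junctions. In the interiors of the legs, the rates of change are

$$b(1-a_+),\qquad ab,\qquad a(1-b_+),$$

and all are positive. On the middle leg this holds for either order of $g(x)$ and $h(x)$. So the value $\eta(x)$ is taken at most once, and each vertical segment meets $A\cap A'$ at most once.

Since $s(0,\cdot)=0$, we have $0\in A\cap A'$, $(0,r)\notin A'$ and $(0,-r)\notin A$. The last two relations persist for $x$ near $0$. By connectedness, the segment over such an $x$ meets $A\cap A'$ in exactly one point $(x,f(x))$. The part above lies in $A\setminus A'$ and the part below in $A'\setminus A$. Finally, $f$ is bounded and has a closed graph, so it is continuous.

Call $\xi$ a *valley point* if $a=s=0<b$ at $\xi$. Such a point lies in $A$, and near it $A$ is included in $G=\{a\ge0\}$. By Lemma 1,

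$$(6.2)\qquad v\notin T_A(0)\quad\text{if there are valley points }\xi_k\to0\text{ with }\liminf_k\delta_G(\xi_k;v)>0.$$

The same holds for $A'$, with the set $\{b\ge0\}$ and the *ridge points*, where $b=s=0<a$.

**7. The finite-dimensional case.** Theorem 3 turns out to be almost the only restriction on the pair $(p,q)$.

THEOREM 4. *Let $E$ be finite-dimensional, and let $p,q$ be lower semicontinuous sublinear functions on $E$. Then $(p,q)$ is attainable if and only if one of the following holds.*

(i) *$p=q$, the domain of $p$ has nonempty interior, and $p\not\equiv-\infty$.*

(ii) *Some hyperplane $H$ includes both domains, and $p,q$ are not both identically $-\infty$ on $H$.*

COROLLARY. *Let $P,Q\subset\mathbf R^n$ be nonempty closed convex sets. There is a continuous $f$ with $\partial f(0)=P$ and $-\partial(-f)(0)=Q$ if and only if either $P=Q$, or there is $z\ne0$ with $P+\mathbf Rz=P$ and $Q+\mathbf Rz=Q$.*

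The corollary follows by taking support functions, since $P+\mathbf Rz=P$ says that the domain of the support function of $P$ lies in $z^\perp$. For the theorem we first prepare the profiles of the valley and the ridge.

LEMMA 2. *Let $p_1,p_2$ be lower semicontinuous sublinear functions on a Euclidean space $H\ne\{0\}$, neither identically $-\infty$. There are continuous functions $g_1,g_2$ on $H$, vanishing at $0$, whose epigraphs $G_1,G_2$ have the following properties for $\{i,j\}=\{1,2\}$.*

(i) *$\operatorname{epi}p_i\subset T_{G_i}(0)$.*

(ii) *For each $v\notin\operatorname{epi}p_i$ there are points $w_k\to0$ with*

$$g_i(w_k)+g_j(-w_k)<0,\qquad \liminf_k\delta_{G_i}\big((w_k,g_i(w_k));v\big)>0.$$

*In particular, $T_{G_i}(0)=\operatorname{epi}p_i$.*

*Proof.* If $p_i$ is proper, let $\gamma_i$ be a linear minorant of $p_i$. If it is improper, then $D=\operatorname{dom}p_i$ is a closed convex cone other than $H$. With $D^\circ$ its polar cone, we then put

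$$\rho(w)=\min\{\langle u,w\rangle\mid u\in D^\circ,\ \|u\|=1\},\qquad \gamma_i=\rho_+^{1/2}-\rho_-^{1/4}.$$

In both cases $\gamma_i(w)\le\|w\|^{1/2}$ for small $w$. The functions we construct will satisfy $g_i\le\gamma_i$.

*The improper case.* Take $g_i=\gamma_i$. Then $G_i=\{\rho(w)\le\chi(\alpha)\}$, where $\chi(\alpha)=\alpha_+^2-\alpha_-^4$ is flat. The function $\rho$ is nonincreasing in the directions of $D$, and it can be lowered by any amount $r$ through a move of length $r$. This proves (i).

Let $v=(y,\beta)$ with $y\notin D$, so that $c=-\rho(-y)>0$. For small $\lambda>0$, the point $w=-\lambda y$ satisfies

$$g_i(w)+g_j(-w)\le-(c\lambda)^{1/4}+\|\lambda y\|^{1/2}<0.$$

Moreover $\rho(w+ty)=\rho(w)+ct$ for $0\le t\le\lambda$. Thus $\rho-\chi$ is at least $ct/2$ at $(w,g_i(w))+tv$. Since $\rho-\chi$ is Lipschitzian near $0$, (ii) follows.

*The proper case.* There is $w_0\ne0$ such that

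$$\gamma_i(\lambda w_0)+\gamma_j(-\lambda w_0)\le0\quad\text{for }0<\lambda\le1.$$

If $p_j$ is proper, this is a single linear inequality. Otherwise take a small multiple of a vector outside $\operatorname{dom}p_j$. Put $w_k=4^{-k}w_0$ for $k\ge1$, and define

$$\sigma_k(w)=\sup\{(z-\gamma_i)(w)\mid z\text{ linear},\ z\le p_i,\ \|z-\gamma_i\|\le k\}+\|w\|/k,$$

$$g_i(w)=\gamma_i(w)+\min\Big\{0,\ \inf_k\big[\sigma_k(w-w_k)-\|w_k\|/(2k)\big]\Big\}.$$

The $k$th bracket can be negative only in $B(w_k,\|w_k\|/2)$, and these balls are disjoint. Hence $g_i$ is continuous, $g_i(0)=0$, and $g_i(w_k)+g_j(-w_k)<0$.

Let $p_i(y)<\infty$. If the $k$th bracket is negative at $w$, the sublinearity of $\sigma_k$ gives

$$g_i(w+ty)\le g_i(w)+t\big(p_i(y)+\|y\|/k\big).$$

If no bracket is negative, the same holds without the term $\|y\|/k$. Since $k\to\infty$ as $w\to0$, we obtain (i).

If $v=(y,\beta)\notin\operatorname{epi}p_i$, choose a linear $z\le p_i$ with $z(y)>\beta$. For large $k$ we have $g_i(w)\ge g_i(w_k)+z(w-w_k)$ near $w_k$. So the values of $\delta_{G_i}$ in (ii) are eventually at least $d_{\operatorname{epi}z}(v)>0$.

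*Proof of Theorem 4. Necessity.* If no hyperplane includes both domains, Theorem 3 and (R2) give (i). It remains to exclude the case where $p=q=-\infty$ on a hyperplane $H$ and $p=q=+\infty$ elsewhere.

Write $E=H\times\mathbf R$ and $x=(w,\tau)$, and use Euclidean norms. Call a unit vector $n$ normal to $A$ at $\xi$ if $\langle n,\xi'-\xi\rangle\le o(\|\xi'-\xi\|)$ for $\xi'\in A$. Such a vector satisfies $\langle n,v\rangle\le\delta_A(\xi;v)$ for every $v$. In the case at hand, every $v$ with zero $\tau$-component is tangent to both $A$ and $A'$ at $0$. By Lemma 1, all unit normals to either set at points near $0$ therefore have $|n_\tau|\ge1/2$.

Suppose $f(w_0,\cdot)$ has a local minimum at $\tau_0$, with $(w_0,\tau_0)$ near $0$. Minimize

$$f(w,\tau)+(\tau-\tau_0)^2+N\|w-w_0\|^2$$

over a small compact neighborhood of $(w_0,\tau_0)$. As $N\to\infty$, the minimizers $(w_N,\tau_N)$ tend to $(w_0,\tau_0)$. They yield normals to $A$ in the directions

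$$\big(-2N(w_N-w_0),\ -2(\tau_N-\tau_0),\ -1\big).$$

After normalization the $\tau$-components tend to $0$, a contradiction. Local maxima are excluded in the same way, using $A'$.

Hence, for some $r>0$ and all small $w$, the function $f(w,\cdot)$ is strictly monotone on $[-r,r]$. By continuity, the sign of $f(w,r)-f(w,-r)$ is constant. So $p(0,1)\le0$ or $p(0,-1)\le0$, contrary to $\operatorname{dom}p=H$.

*Sufficiency of* (i). Lemma 2, applied on $E$ with $p_1=p_2=p$, gives a continuous $f$ with $f^\uparrow(0;\cdot)=p$. By Theorem 3 it is directionally Lipschitzian, so it attains $(p,p)$.

*Sufficiency of* (ii). Keep the coordinates $x=(w,\tau)$. Let $K$ and $L$ be the epigraphs of the prescribed functions $p$ and $q$. Both lie in the hyperplane $\{v_\tau=0\}$ of $Z$.

*Case 1: $H\ne\{0\}$, and neither function is identically $-\infty$ on $H$.* Apply Lemma 2 to the restrictions of $p$ and $q$ to $H$. In Proposition 2 take

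$$g(x)=g_1(w),\qquad h(x)=-g_2(-w),\qquad\eta(x)=\tau,$$

and let $a,b$ be the suitably signed distances to the graphs of $g,h$. Then $a,b,\phi,\psi,\theta$ do not depend on $\tau$, and $s=\tau-\theta$.

Let $v\in K$ and let $\xi\in A$ be near $0$. If $s+\psi\le0$ at $\xi$, then $s+\psi\le o(t)$ at $\xi+tv$ by flatness. A change of $o(t)$ in $\tau$ returns this point to $A$. Otherwise $a\ge0$ and $s=\lambda\phi$ at $\xi$, for some $\lambda\in[0,1]$. By Lemma 2(i) we can move by $tv+o(t)$ while keeping $a\ge0$. A further change of $o(t)$ in $\tau$ restores $s=\lambda\phi$, uniformly in $\lambda$. Thus $K\subset T_A(0)$.

Conversely, let $v\in T_A(0)$. By Lemma 2(ii) there are points $(w,\alpha)$ arbitrarily near $0$ with $a>0$ and $b>0$. Over each of them, the points with $s=0$ and with $s=-\psi$ both belong to $A$. Near the first, $A=\{s\ge0\}$, and near the second, $A=\{s+\psi\le0\}$. Flatness now forces $v_\tau=0$. If $v\notin K$, Lemma 2(ii) supplies points $(w_k,g_1(w_k))$ with $a=0<b$. Choosing $\tau=\theta$ turns them into valley points, and (6.2) gives a contradiction.

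Therefore $T_A(0)=K$. The set $\{b\ge0\}$ is the cylinder over $-G_2$, so the same argument with ridge points gives $T_{A'}(0)=-L$.

*Case 2: one of the functions is identically $-\infty$ on $H$.* By symmetry, assume it is $q$. Choose a continuous $g$ on $H$ with $g(0)=0$ and $g^\uparrow(0;\cdot)=p|_H$, using Lemma 2, or take $g=0$ if $H=\{0\}$. Define $a$ and $\phi$ as before. Let $f(w,\tau)$ be the unique $\alpha\ge g(w)$ with $\phi(w,\alpha)=|\tau|$. Near $0$ this function is continuous, with

$$A=\{a\ge0,\ |\tau|\le\phi\},\qquad A'=\{|\tau|\ge\phi\}.$$

The points with $\tau=\pm\phi\ne0$ show that both tangent cones lie in $\{v_\tau=0\}$. Corrections of size $o(t)$ in $\tau$, as in Case 1, give $K\subset T_A(0)$ and $T_{A'}(0)=\{v_\tau=0\}=-L$. Finally, the inclusions $\{a\ge0,\ \tau=0\}\subset A\subset\{a\ge0\}$ show that every vector of $T_A(0)$ is tangent to $\operatorname{epi}g$. So $T_A(0)=K$.

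*Case 3: $H=\{0\}$ and $p(0)=q(0)=0$.* Take $f(\tau)=\tau\sin(1/\tau)$. Its derivative takes every real value in every neighborhood of $0$, so both tangent cones are vertical rays, as required.

**8. The infinite-dimensional case.** Here no relation between the two subderivatives survives. In particular, the compactness hypothesis of Theorem 3 cannot be omitted in any infinite-dimensional Banach space.

THEOREM 5. *If $E$ is an infinite-dimensional Banach space, every pair of lower semicontinuous sublinear functions on $E$ is attainable.*

COROLLARY. *For any two weak\*-closed convex sets $P,Q$ in the dual of such a space, possibly empty, there is a continuous $f$ with $\partial f(0)=P$ and $-\partial(-f)(0)=Q$.*

The coordinate $\tau$ of § 7 will be replaced by three nonlinear coordinates that no fixed direction detects. They are built from convex functions of the kind used by Borwein and Fabian [**3**]. Give $\mathbf R^3$ the sum norm $|\cdot|$.

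LEMMA 3. *If $E$ is infinite-dimensional, there is a Lipschitzian map $\Theta:E\to\mathbf R^3$ with $\Theta(0)=0$ and the following properties.*

(i) *For each $y$, $\Theta(x+ty)-\Theta(x)=o(t)$ as $x\to0$ and $t\downarrow0$.*

(ii) *For each $x\in E$ and $r\in\mathbf R^3$ there is $x'\in B(x,3|r|)$ with $|\Theta(x')-\Theta(x)-r|\le|r|/4$.*

*Proof.* By the Josefson–Nissenzweig theorem [**8**, Chapter XII], $E^*$ contains a weak\*-null sequence of unit vectors $z_k$.

For any finite-dimensional subspace $F\subset E^*$ we have $\liminf d_F(z_k)\ge1/2$. Indeed, suppose $\|z_k-u_k\|\le c$ along a subsequence, with $u_k\in F$. We may assume $u_k\to u$. Weak\* lower semicontinuity of the norm gives $\|u\|\le c$, and hence $1\le2c$.

The number $d_F(z_k)$ is the norm of $z_k$ on the common kernel of the elements of $F$. Passing inductively to a subsequence, we can therefore find $y_k\in E$ with

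$$\|y_k\|\le3,\qquad z_k(y_k)=1,\qquad |z_j(y_k)|\le1/100\quad(j\ne k).$$

For $i=1,\dots,6$ put

$$\rho_i(x)=\sup\{z_k(x)-1/k\mid k\equiv i \bmod 6\},\qquad \Theta=(\rho_1-\rho_2,\ \rho_3-\rho_4,\ \rho_5-\rho_6).$$

Each $\rho_i$ is nonnegative, has Lipschitz constant at most $1$, and vanishes at $0$. On the set $\|x\|<1/N$ the terms with $k\le N$ are negative and can be omitted. The difference quotients of $\rho_i$ in direction $y$ are bounded there by $\sup_{k>N}|z_k(y)|$. This proves (i).

For (ii), let $r\ne0$. Write $r=(c_1-c_2,\ c_3-c_4,\ c_5-c_6)$ with $c_i\ge0$ and $\sum c_i=|r|$. Choose $k_i\equiv i$ attaining the supremum $\rho_i(x)$ to within $|r|/100$, and put $x'=x+\sum c_iy_{k_i}$. Then $|\rho_i(x')-\rho_i(x)-c_i|\le|r|/50$ for each $i$, which gives (ii).

*Proof of Theorem 5.* Let $K$ and $L$ be the epigraphs of the prescribed functions. They are closed convex cones containing $e$. With $\epsilon=1/100$ and $\xi=(x,\alpha)$, define

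$$a(\xi)=\Theta_1(x)+\epsilon\,d_K(-\xi)+\alpha^3,\qquad b(\xi)=\Theta_2(x)+\epsilon\,d_L(\xi)-\alpha^3,\qquad\eta=\Theta_3.$$

The function $d_K(-\xi)$ is nondecreasing in the directions of $K$, and $d_L(\xi)$ is nondecreasing in the directions of $-L$. So $a(x,\cdot)$ increases strictly from $-\infty$ to $\infty$, and $b(x,\cdot)$ decreases strictly from $\infty$ to $-\infty$. Their zeros $g(x)$ and $h(x)$ are continuous and vanish at $0$. Proposition 2 now gives a continuous $f$, and we must compute its tangent cones.

Let $\Phi$ be any of the maps $(a,b,s-\lambda\phi)$ or $(a,b,s+\lambda\psi)$, with $0\le\lambda\le1$. On a fixed small ball, $\Phi$ differs from $\Theta$ by a map with Lipschitz constant at most $1/12$. Lemma 3(ii) therefore holds locally for $\Phi$, with error $|r|/2$. We iterate on the error, as in the Lyusternik–Graves theorem. For all small $\xi$ and $r$, uniformly in $\Phi$, this gives

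$$(8.1)\qquad\Phi(\xi')=\Phi(\xi)+r\quad\text{for some }\xi'\in B(\xi,6|r|).$$

Let $v\in K$ and let $\xi\in A$ be near $0$. At $\xi$, either $s+\psi\le0$, or else $a\ge0$ and $s-\lambda\phi=0$ for some $\lambda\in[0,1]$. On passing to $\xi+tv$, the functions $s+\psi$ and $s-\lambda\phi$ change by $o(t)$, and $a$ decreases by at most $o(t)$. This follows from Lemma 3(i), flatness and the monotonicity of $d_K(-\xi)$. By (8.1), a further move of size $o(t)$ leads back into $A$. Hence $K\subset T_A(0)$.

Now let $v\notin K$, and put $c=d_K(v)>0$. As $\tau\downarrow0$, the values at $-\tau v$ satisfy

$$a=\epsilon c\tau+o(\tau),\qquad b_-=o(\tau),\qquad s=o(\tau).$$

Apply (8.1) to $\Phi=(a,b,s)$ at this point, with $r=(-a,\ b_-+\tau^2,\ -s)$. For small $\tau$ we obtain a valley point $\xi_\tau$ with $\|\xi_\tau+\tau v\|\le c\tau/4$.

The convex function $\kappa(t)=d_K(-\xi_\tau-tv)$ has $\kappa(0)\ge3c\tau/4$ and $\kappa(\tau)\le c\tau/4$. Thus $\kappa(t)\le\kappa(0)-ct/2$ on $[0,\tau]$. Since $a(\xi_\tau)=0$, Lemma 3(i) and the flatness of $\alpha^3$ give, for all small $\tau$,

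$$a(\xi_\tau+tv)\le-\epsilon ct/4\qquad(0<t\le\tau).$$

As $a$ is Lipschitzian near $0$, the numbers $\delta_G(\xi_\tau;v)$ are bounded away from $0$. By (6.2), $v\notin T_A(0)$.

This proves $T_A(0)=K$. Because $d_L(\xi)=d_{-L}(-\xi)$, the same reasoning applies to $A'$, with $(a,b,s,\phi,\psi,K)$ replaced by $(b,a,-s,\psi,\phi,-L)$. It gives $T_{A'}(0)=-L$, and by (R1) the function $f$ attains the prescribed pair.
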